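# Path Redrawing: Tuning-Free Support Recovery Without a Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Path thresholding (PaTh), due to Vats and Baraniuk, selects a point on the solution path of a sparse regression algorithm by monitoring the least-squares loss. Its guarantee assumes that the algorithm, when given the true sparsity, fails with probability $\varepsilon\le p^{-c}$ for some $c>1$. It also imposes conditions on the sample size, the signal and the design. We ask whether the first assumption suffices by itself, with no loss function and no model for the response. It does when the columns are i.i.d. with a known law. For nested paths, an efficient rule fails with probability at most $\alpha+41\varepsilon/\alpha$, where $\alpha$ is any chosen level. For arbitrary paths of length $K$, a computationally expensive rule achieves $\alpha+37K\varepsilon/\alpha$. Neither rule needs an extra observation or a stronger signal. Both bounds are optimal up to constants, and for arbitrary paths the range $c>1$ cannot be enlarged.

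## 1 Introduction

Support recovery is the task of finding the few columns of a matrix $X\in\mathbb R^{n\times p}$ on which a response $y$ depends. The linear model $y=X\beta^*+w$ is the standard example. Others include sparse logistic regression, phase retrieval and group testing.

Algorithms such as the Lasso [2] and OMP [3] produce a *solution path*, with one candidate support for each sparsity level. Their analyses typically show that the path passes through the true support. The user must still determine where.

PaTh [1] does this for a generic algorithm, under a condition that requires $n$ to be at least of order $k\log p$, where $k$ is the true sparsity. Generalized residual ratio thresholding [4] gives finite-sample guarantees for several algorithms, under an additional signal-to-noise condition. Particular estimators attain the optimal sample size up to constants without knowing $k$ [5], or knowing only an upper bound on $k$ and a lower bound on the signal [6]. All of these results concern the linear model, and all verify separately that the signal is strong enough for the selection rule.

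In this paper, we ask whether the success of the algorithm already contains everything that selection needs. We show that it does for designs with i.i.d. columns. Our rule, *path redrawing*, keeps the selected columns, redraws the others, and checks whether the algorithm selects the same columns again. It uses $y$ only by passing it to the algorithm. Its guarantee (i) holds for every response model, (ii) holds on the same data as the guarantee for the algorithm, and (iii) has the best possible dependence on the algorithm's error probability. Unlike [1, 4], we need a random design with a known law.

Section 2 states the problem, and Section 3 introduces path redrawing. Section 4 gives its guarantee, Section 5 treats arbitrary paths, and Section 6 shows that the bounds are optimal. Section 7 discusses related resampling methods, and Section 8 concludes. The longer proofs are in the appendices.

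## 2 Problem Formulation

We observe columns $X_1,\dots,X_p\in\mathbb R^n$ and a response $y$ with values in any measurable space. A measurable, possibly randomized algorithm returns a set $\widehat S_s=\mathsf{Alg}(y,X,s)$ of size $s$, for $0\le s\le K$. We make three assumptions.

- **(B1)** There is a set $S^*$ of size $k$ such that the columns outside $S^*$ are i.i.d. with law $\nu$ and independent of $(y,X_{S^*})$.
- **(B2)** The law $\nu$ is known, $0\le k\le K$, and $1\le K\le p/4$.
- **(B3)** Permuting the columns permutes the law of the output of $\mathsf{Alg}$ in the same way.

The joint law of $(y,X_{S^*})$ is arbitrary and unknown. Any algorithm satisfies (B3) once its input columns are randomly shuffled, and shuffling preserves every guarantee that holds for all column orders. Define

$$\varepsilon=\mathbb P\big(\mathsf{Alg}(y,X,k)\ne S^*\big),$$

where the probability includes the design. Assumption (A5) of [1] becomes $\varepsilon\le p^{-c}$. Our goal is an estimator of $S^*$, not depending on $k$, whose error is controlled by $\varepsilon$.

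We call the path *nested* if one run of $\mathsf{Alg}$ ranks the variables and $\widehat S_s$ consists of the first $s$. Examples are OMP, forward selection, the order of first entry into the Lasso, and ranking by any estimated coefficient or importance score.

## 3 Path Redrawing

### 3.1 Motivating Example

PaTh stops at the first $s\ge0$ with $\Delta_s<2c\,\widehat\sigma_s^2\log p$. Here $n\widehat\sigma_s^2$ is the residual sum of squares of $\widehat S_s$, and $\Delta_s$ is its largest decrease when one variable is added. This rule can fail even when the path is perfect.

**Proposition 3.1.** *Let $X$ have i.i.d. $\mathcal N(0,1)$ entries and let $y=X\beta^*+w$, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\beta^*$ has $k$ nonzero entries, all equal to $\pm1$. Fix $c>1$ and let $p\to\infty$. If $\log p=o(n)$ and $n=o(k\log p)$, then PaTh returns the empty set with probability tending to one, for every $\mathsf{Alg}$.*

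*Proof.* Given $y$, the variable $X_j^Ty/\|y\|_2$ is Gaussian with variance at most one. Its mean is $\beta_j^*\|y\|_2/(k+\sigma^2)=O_P(\sqrt{n/k})$, uniformly in $j$. Also $\min_j\|X_j\|_2^2/n\to1$ in probability. A union bound gives

$$\frac{\Delta_0}{\widehat\sigma_0^2}=\max_j\frac{n\,(X_j^Ty)^2}{\|X_j\|_2^2\|y\|_2^2}\le(2+o_P(1))\log p,$$

so PaTh stops at $s=0$. ∎

For example, take $k=\lfloor p/\log p\rfloor$ and $n=\lceil Ck\log(ep/k)\rceil$ with $C$ large. The minimum $\ell_1$-norm solution of $X\beta=y$ is then within Euclidean distance $O(\sigma)$ of $\beta^*$ with probability $1-e^{-\Omega(n)}$ [7, Chapter 11]. For a small constant $\sigma$, ranking its entries by magnitude gives a nested path with $\varepsilon=e^{-\Omega(n)}$. PaTh nevertheless selects nothing.

### 3.2 Overview of Path Redrawing

For a tuple $z$ of $s$ columns, let $\widetilde X$ consist of $p-s$ fresh draws from $\nu$. The *instability* of $z$ is

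$$e(y,z)=\mathbb P\big(\mathsf{Alg}(y,[z,\widetilde X],s)\ne\{1,\dots,s\}\big),$$

with $y$ and $z$ held fixed. By (B3), it does not depend on the order of the columns in $z$. If the columns outside a fixed set $S$ are i.i.d. with law $\nu$ and independent of $(y,X_S)$, then

$$\mathbb P\big(\mathsf{Alg}(y,X,|S|)\ne S\mid y,X_S\big)=e(y,X_S).\tag{1}$$

In particular, $\mathbb E\,e(y,X_{S^*})=\varepsilon$, so the true support usually has small instability. Algorithm 1 returns the largest set on the path whose estimated instability is small.

> **Algorithm 1: Path Redrawing**
>
> *Inputs:* $y$, $X$, $K$, a sampler for $\nu$, and $\eta\in(0,1/40]$.
>
> 1. Compute $\widehat S_1,\dots,\widehat S_K$ and set $B=\lceil(4/\eta)\log(K/\eta)\rceil$.
> 2. For $s=K,K-1,\dots,1$:
>    - Independently $B$ times, redraw the columns outside $\widehat S_s$ from $\nu$ and run $\mathsf{Alg}$ at level $s$ with the same $y$.
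>    - Let $\widehat e_s$ be the fraction of these runs that do not return $\widehat S_s$.
>    - If $\widehat e_s\le\eta$, return $\widehat S=\widehat S_s$.
> 3. Return $\widehat S=\emptyset$.

**Remark 3.1** (Computational Complexity). Besides computing the path, Algorithm 1 makes at most $KB$ calls to $\mathsf{Alg}$, which can run in parallel.

### 3.3 Illustrative Example

Suppose $\mathsf{Alg}$ ranks the variables by marginal scores with a continuous null law given $y$. Let $P_{(1)}\le\dots\le P_{(p)}$ be the corresponding $p$-values. The set $\widehat S_s$ is reproduced exactly when no fresh column beats its weakest member. Hence

$$e(y,X_{\widehat S_s})=1-(1-P_{(s)})^{p-s},$$

and path redrawing is essentially Hochberg's step-up procedure [8]. For a general algorithm there are no marginal $p$-values, and many irrelevant columns may act jointly. The next section shows that the rule works regardless.

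## 4 Tuning-Free Property of Path Redrawing

**Theorem 4.1.** *Assume (B1)–(B3), let $0<\alpha<1$, and let $\widehat S$ be the output of Algorithm 1.*

*(a) If the path is nested and $\eta=\alpha/40$, then*

$$\mathbb P(\widehat S\ne S^*)\le\alpha+\frac{41\,\varepsilon}{\alpha}.$$

*(b) For any path, let $\gamma=\mathbb P(S^*\not\subseteq\widehat S_s\text{ for some }k<s\le K)$. If $\eta=\alpha/(40K)$, then*

$$\mathbb P(\widehat S\ne S^*)\le\alpha+\frac{41K\varepsilon}{\alpha}+\gamma.$$

The proof is in Appendix B. Its main step rules out stable supersets of $S^*$. If the irrelevant columns contain one stable extension of $S^*$ with probability $q$, then they contain of order $q^2$ additional, competing extensions on average. The algorithm cannot reproduce two competitors at once, so $q^2=O(\eta q)$.

**Remark 4.1** (Tuning-Free Property). Take $\alpha=1/\log p$. For nested paths, the error tends to zero whenever $\varepsilon=o(1/\log p)$, and in particular whenever $\varepsilon\le p^{-c}$ for some $c>0$. Every such guarantee for known $k$ therefore holds for unknown $k$ at the same sample size and signal strength, constants included. This covers the example in Section 3.1.

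**Remark 4.2** (Equicorrelated Designs). Theorem 4.1 extends to columns that are i.i.d. given a latent variable $\theta$, such as the equicorrelated Gaussian design simulated in [1]. Assume that $y$ is independent of $(\theta,X_{(S^*)^c})$ given $X_{S^*}$, and redraw from the conditional law given the retained columns. Then (1) holds for all $S\supseteq S^*$, which are the only sets for which the proof uses it. Inequality (4) below holds given $\theta$, and therefore also after averaging over $\theta$, by Jensen's inequality.

**Remark 4.3** (Fixed Designs). A model-free statement needs a random design. If $X$ is fixed, the observation $y=X_1$ can come from a model with $S^*=\{1\}$ or from a constant response with $S^*=\emptyset$.

## 5 Arbitrary Paths

An arbitrary path may drop true variables after level $k$, so $\gamma$ need not be small. We remove $\gamma$ by replacing the size of a set with a different priority. The construction applies to any finite list of procedures.

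Let $\mathsf A_1,\dots,\mathsf A_m$ satisfy (B3), where $\mathsf A_t$ returns a set of size $s_t\in\{1,\dots,K\}$. Let $e_t$ be the instability for $\mathsf A_t$, and let $\varepsilon_t=\mathbb P(\mathsf A_t(y,X)\ne S^*)$. Choose weights $\alpha_t>0$ with sum $\alpha<1$.

A *family* is a measurable collection of finite tuples of columns that is invariant under reordering. Given columns $x_1,x_2,\dots$ and a family $\mathcal R$, an index set $U$ is an *$\mathcal R$-set* if $x_U\in\mathcal R$. For a tuple $z$ of length $s$, let

$$q_{\mathcal R}(z)=\mathbb P\big([z,\widetilde X]\text{ has an }\mathcal R\text{-set other than }\{1,\dots,s\}\big).$$

Fix $y$. Let $\mathcal R_0$ consist of the empty tuple and all tuples with length in $\{s_1,\dots,s_m\}$. Set $g(\emptyset)=0$ and, for the other tuples in $\mathcal R_0$,

$$g(z)=\min_{t:\,s_t=|z|}\frac{e_t(y,z)}{\alpha_t}.$$

We repeatedly remove the tuples that are unlikely to have a competitor among those remaining:

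$$\mathcal R_{i+1}=\{z\in\mathcal R_i:\ q_{\mathcal R_i}(z)>\alpha+36\,g(z)\}.\tag{2}$$

The *depth* of an index set $S$ is $\sup\{i:X_S\in\mathcal R_i\}$. Its definition involves no model for the response.

**Theorem 5.1.** *Assume (B1)–(B3). Let $\widehat S$ be a set of greatest depth among $\emptyset,\mathsf A_1(y,X),\dots,\mathsf A_m(y,X)$. If $k=0$, then $\mathbb P(\widehat S\ne S^*)\le\alpha$. If $k\ge1$, then*

$$\mathbb P(\widehat S\ne S^*)\le\alpha+37\min_t\frac{\varepsilon_t}{\alpha_t}.$$

The proof, in Appendix C, shows that every tuple is eventually removed.

**Remark 5.1** (Solution Paths). Take $\mathsf A_s=\mathsf{Alg}(\cdot,\cdot,s)$ and $\alpha_s=\alpha/K$. The bound becomes $\alpha+37K\varepsilon/\alpha$. With $\alpha=1/\log p$, it tends to zero whenever $\varepsilon\le p^{-c}$ for some $c>1$. Thus assumption (A5) of [1] suffices by itself in our setting. The weights $\alpha_s\propto1/s$ replace the factor $K$ by at most $k(1+\log K)$.

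**Remark 5.2** (Other Tuning Parameters). The list may range over several algorithms and over grids of penalties, noise levels or link functions. With equal weights, the combined estimator has error $\alpha+o(1)$ as soon as one member of the list has error $o(\alpha/m)$.

**Remark 5.3** (Computational Complexity). We do not know how to evaluate the depth in polynomial time. Theorem 5.1 is an information-theoretic guarantee.

## 6 Optimality

The dependence on $\varepsilon$ cannot be improved, even in a linear model with a Gaussian design. Let $n=1$, $\nu=\mathcal N(0,1)$ and $p\ge24$. Put $u_S=|S|^{-1/2}\sum_{j\in S}X_j$. Let $\mathsf{Alg}(y,X,s)$ minimize $|y-u_S|$ over sets of size $s$, breaking ties at random. Write $\mathbb P_0$ for the model in which $y\sim\mathcal N(0,1)$ is independent of $X$.

**Theorem 6.1.** *Let $\widehat S$ be any estimator, let $1\le k\le K$, and suppose $\mathbb P_0(|\widehat S|=k)\le a$ for some $a\in(0,1]$. For every $\varepsilon_0\in(0,1]$, there is a model $y=u_{S^*}+w$, with $|S^*|=k$ and $w$ independent of $X$, in which $\varepsilon\le\varepsilon_0$ and*

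$$\mathbb P(\widehat S\ne S^*)\ge\min\Big\{\frac12,\ \frac{\varepsilon_0}{62\,a}\Big\}.$$

*If $\varepsilon_0\ge31a$, the noise can be taken to be Gaussian.*

The proof is in Appendix D.

**Remark 6.1** (Matching Bounds). The numbers $\mathbb P_0(|\widehat S|=k)$, for $k\ge1$, sum to the error of $\widehat S$ under $\mathbb P_0$. Every estimator therefore has its own weights and pays, up to a constant, the price in Theorem 5.1. When $K=1$ the path is nested, so the term $\varepsilon/\alpha$ in Theorem 4.1(a) is also necessary.

**Remark 6.2** (The Exponent $c=1$ Fails). Let $K=\lfloor p/4\rfloor$, and suppose $\widehat S$ is consistent under $\mathbb P_0$. For large $p$, some $k\in\{1,\dots,K\}$ has $\mathbb P_0(|\widehat S|=k)\le1/(31p)$. Theorem 6.1 then gives a Gaussian linear model with $\varepsilon\le1/p$ in which $\widehat S$ fails with probability at least $1/2$. So $\varepsilon\le p^{-c}$ guarantees tuning-free recovery for every algorithm and model if and only if $c>1$.

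## 7 Connections to Resampling Methods

The use of artificial irrelevant variables is well established. It underlies pseudovariable selection [9], the conditional randomization test and model-X knockoffs [10], and the T-Rex selector [11]. The closest procedure that we know is the conditional error rate of Huynh-Thu et al. [12]. It retains the top of a ranking, permutes the remaining variables, and compares importance scores. These methods aim to control false selections. Theorems 4.1 and 5.1 also guarantee that every true variable is found, assuming only that the underlying algorithm succeeds.

Stability selection [13] and tuning by selection stability [14] perturb the rows. This changes the recovery problem, for instance by halving the sample size. Redrawing the columns outside $S^*$ leaves the law of the data unchanged, which is why no observations or signal strength are lost.

Two devices in our proofs are classical. The Cauchy–Schwarz step in Lemma A.1 follows the Moon–Moser argument for Turán-type inequalities, as extended by de Caen [15]. The recursion (2) is an analogue of the smallest-last ordering of a graph [16].

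## 8 Conclusions

For designs with i.i.d. columns of known law, an algorithm that recovers the support at the correct sparsity level can also be used to find that level. The only statistical cost is in the error probability, and we have determined this cost up to constants. It remains open whether the guarantee of Theorem 5.1 can be achieved with polynomially many calls to the algorithm.

## Appendix A: A Collision Inequality

**Lemma A.1.** *Let $x_1,\dots,x_N$ be i.i.d., with $N\ge2$. Let $\mathcal F$ and $\mathcal G$ be disjoint families such that the lengths of any member of $\mathcal F$ and any member of $\mathcal G$ sum to at most $N/2$. Let $Z$ be the number of $\mathcal F$-sets, and let $G$ be the event that a $\mathcal G$-set exists. Let $E$ be the event that $Z=1$ and some $\mathcal G$-set has size at most that of the unique $\mathcal F$-set. Then*

$$\mathbb P(E)^2\le16\,\mathbb P(G)\,\mathbb E(Z-1)_+.$$

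*Proof.* Attach an independent uniform label to each point. Order the index sets by size, breaking ties by the sum of the labels. Almost surely this is a total order.

**Defining weights.** Let $E_b$ be the event that $E$ holds for the sample with point $b$ deleted. On $E_b$, let $U_b$ be the unique $\mathcal F$-set avoiding $b$, and let $T_b$ be the first $\mathcal G$-set avoiding $b$. Since $|T_b|\le|U_b|$ and $T_b\ne U_b$, the set $U_b\setminus T_b$ is nonempty. For $a\ne b$, define

$$W_{ba}=\frac{\mathbf 1\{a\in U_b\setminus T_b\}}{|U_b\setminus T_b|}\ \text{ on }E_b,\qquad W_{ba}=0\ \text{ otherwise}.$$

Then $\sum_{a\ne b}W_{ba}=\mathbf 1_{E_b}$. On $E$, the event $E_b$ holds for every $b$ outside the two sets witnessing $E$, hence for at least $N/2$ indices. By symmetry,

$$\mathbb EW_{ba}=\frac{\mathbb P(E_b)}{N-1}\ge\frac{\mathbb P(E)}{2(N-1)}.$$

**A lower bound on pairs.** Condition on the labelled points other than $a$ and $b$. Then $W_{ba}$ is a function of point $a$, and $W_{ab}$ is the same function of point $b$. They are conditionally independent with a common conditional mean $\lambda$. Moreover, $\lambda=0$ unless some $\mathcal G$-set avoids both $a$ and $b$. The Cauchy–Schwarz inequality gives

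$$(\mathbb E\lambda)^2\le\mathbb P(G)\,\mathbb E\lambda^2=\mathbb P(G)\,\mathbb E[W_{ba}W_{ab}].$$

Summing over the $N(N-1)$ ordered pairs,

$$\tfrac14\mathbb P(E)^2\le\mathbb P(G)\ \mathbb E\sum_{a\ne b}W_{ba}W_{ab}.\tag{3}$$

**An upper bound on pairs.** Suppose $W_{ba}W_{ab}>0$, and write $U=U_b$ and $V=U_a$. Then $a\in U\setminus V$, so $Z\ge2$. Both $T_a$ and $T_b$ avoid $a$ and $b$. By their minimality, they are the same set $T$.

Let $r=|U\setminus T|$ and $r'=|V\setminus T|$. Since $|T|\le|U|$, we have $|T\setminus U|\le r$. Hence

$$|V\setminus U|\le|V\setminus T|+|T\setminus U|\le r+r'.$$

Let $C_U$ be the set of indices $b'$ for which $E_{b'}$ holds and $U_{b'}=U$. Each such index lies outside $U$ and inside every other $\mathcal F$-set. Thus $C_U\subseteq V\setminus U$, and $|C_U|\le r+r'$. Likewise $|C_V|\le r+r'$. Therefore

$$W_{ba}W_{ab}=\frac1{rr'}=\frac{W_{ba}+W_{ab}}{r+r'}\le\frac{W_{ba}}{|C_{U_b}|}+\frac{W_{ab}}{|C_{U_a}|}.$$

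Summing over the pairs with a nonzero product gives

$$\sum_{a\ne b}W_{ba}W_{ab}\le2\cdot\mathbf 1\{Z\ge2\}\sum_{b:\,E_b\text{ holds}}\frac1{|C_{U_b}|}\le2Z\,\mathbf 1\{Z\ge2\}\le4(Z-1)_+.$$

Substituting this into (3) proves the lemma. ∎

## Appendix B: Proof of Theorem 4.1

**Stable extensions are rare.** Suppose the path is nested, and condition on $(y,X_{S^*})$ throughout this step. Call a tuple $u$ with $1\le|u|\le K-k$ *stable* if $e(y,[X_{S^*},u])\le2\eta$. Let $\mathcal F$ be the family of stable tuples with no shorter stable subtuple. Let $Z$ count the $\mathcal F$-sets among the $N=p-k$ columns outside $S^*$, and put

$$q=\mathbb P(Z\ge1),\qquad D=\mathbb E(Z-1)_+=\mathbb EZ-q.$$

Then $q$ is the probability that these columns contain any stable tuple.

Since $K-k\le N/2$, Lemma A.1 applies with $\mathcal G=\{\emptyset\}$ and gives

$$q\le\mathbb P(Z=1)+D\le4\sqrt D+D.\tag{4}$$

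Whether a fixed $U$ is an $\mathcal F$-set is determined by $(y,X_{S^*\cup U})$. If it is one, then by (1) the set $S^*\cup U$ lies on the path with conditional probability at least $1-2\eta$. No $\mathcal F$-set contains another, so at most one such set lies on a nested path, and none does when $Z=0$. Summing over $U$ gives $(1-2\eta)\mathbb EZ\le q$. Equivalently, $D\le\rho q$ with $\rho=2\eta/(1-2\eta)$. Combining this with (4) and $\eta\le1/40$,

$$q\le\frac{16\rho}{(1-\rho)^2}=\frac{32\eta(1-2\eta)}{(1-4\eta)^2}\le38\eta.\tag{5}$$

**Simulation errors are rare.** Regard $\widehat e_s$ as computed for all $s$. Given the data and the path, $B\widehat e_s$ is binomial with parameters $B$ and $e(y,X_{\widehat S_s})$. If this instability exceeds $2\eta$, the Chernoff bound shows that $\widehat e_s\le\eta$ has probability at most $e^{-B\eta/4}\le\eta/K$. So the probability that any such set passes the test is at most $\eta$.

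For $k\ge1$, Markov's inequality gives

$$\mathbb P(\widehat S_k=S^*,\ \widehat e_k>\eta)\le\frac{\mathbb E\,e(y,X_{S^*})}{\eta}=\frac\varepsilon\eta.$$

For $k=0$, the true support is not tested.

**Combining the bounds.** If $\widehat S_k=S^*$ and the path is nested, every later set strictly contains $S^*$. Outside the events bounded above, all later sets fail the test and $S^*$ is returned. The total error is at most $\varepsilon+39\eta+\varepsilon/\eta$. Setting $\eta=\alpha/40$ proves (a).

For (b), apply the first step separately at each level $s>k$, with $\mathcal F$ the family of all stable tuples of length $s-k$. The path has only one set of size $s$, so (5) holds at each level. Outside an event of probability $\gamma$, all later sets contain $S^*$. The total error is at most $\gamma+\varepsilon+(38K+1)\eta+\varepsilon/\eta$, which proves (b). ∎

## Appendix C: Proof of Theorem 5.1

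By induction and Fubini's theorem, membership of $z$ in $\mathcal R_i$ is jointly measurable in $(y,z)$. It is also invariant under reordering $z$. We fix $y$ for the first two steps.

**An averaged bound on competitors.** Let $\mathcal R\subseteq\mathcal R_0$ be any family, and let $x_1,\dots,x_p$ be i.i.d. with law $\nu$. We claim that

$$\mathbb E\sum_{U:\,x_U\in\mathcal R}q_{\mathcal R}(x_U)\ \le\ \mathbb E\sum_{U:\,x_U\in\mathcal R}\Big(\frac\alpha2+36\,g(x_U)\Big).\tag{6}$$

Assign to each nonempty $z\in\mathcal R$ the smallest $t$ attaining the minimum in $g(z)$, and let $\mathcal F_t$ be the family of tuples assigned $t$. Let $Z$ and $Z_t$ count the $\mathcal R$-sets and the $\mathcal F_t$-sets. Put

$$\mu=\mathbb EZ,\qquad\Gamma_t=\mathbb E\sum_{U:\,x_U\in\mathcal F_t}g(x_U).$$

The procedure $\mathsf A_t$ returns one set, so it misses at least $(Z_t-1)_+$ of the $\mathcal F_t$-sets. By (1),

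$$\mathbb E(Z_t-1)_+\le\mathbb E\sum_{U:\,x_U\in\mathcal F_t}e_t(y,x_U)=\alpha_t\Gamma_t.$$

Since $2K\le p/2$, Lemma A.1 applies to $\mathcal F_t$ and $\mathcal R\setminus\mathcal F_t$. Its event $G$ has probability at most $\mu$. Writing $E^{(t)}$ for its event $E$, we obtain

$$\mathbb P(E^{(t)})\le4\sqrt{\mu\alpha_t\Gamma_t}\le\frac{\alpha_t\mu}4+16\,\Gamma_t.$$

If $Z\ge1$, set aside one $\mathcal R$-set of smallest size. Every other $\mathcal R$-set is nonempty, so it is an $\mathcal F_t$-set for some $t$. Either $Z_t\ge2$, or $Z_t=1$ and the set we put aside witnesses $E^{(t)}$. Since $Z_t\mathbf 1\{Z_t\ge2\}\le2(Z_t-1)_+$,

$$(Z-1)_+\le\sum_t\big[2(Z_t-1)_++\mathbf 1_{E^{(t)}}\big].$$

Taking expectations and using $\alpha_t\le1$ gives $\mathbb E(Z-1)_+\le\alpha\mu/4+18\sum_t\Gamma_t$. The left side of (6) equals $\mathbb E[Z\mathbf 1\{Z\ge2\}]$, which is at most $2\,\mathbb E(Z-1)_+$. This proves (6). The argument is valid for every column law, provided $q_{\mathcal R}$ and $g$ are computed under that law.

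**Every tuple has finite depth.** Suppose that $\mathcal R=\bigcap_i\mathcal R_i$ contains a tuple $z_0$. The families $\mathcal R_i$ decrease and there are finitely many index sets, so $q_{\mathcal R_i}\downarrow q_{\mathcal R}$ pointwise. By (2),

$$q_{\mathcal R}(z)\ge\alpha+36\,g(z)\qquad\text{for all }z\in\mathcal R.$$

The family $\mathcal R$ might be null under $\nu$, so we perturb the law. Let $\nu'=(1-\delta)\nu+\delta\nu_0$, where $\nu_0$ is the empirical law of the columns of $z_0$. If $z_0$ is empty, take $\nu'=\nu$. Keep $\mathcal R$ and the procedures fixed, and let $q'_{\mathcal R}$ and $g'$ be computed under $\nu'$. Coupling the fresh columns gives the uniform bounds

$$|q'_{\mathcal R}-q_{\mathcal R}|\le p\delta,\qquad|g'-g|\le p\delta/\min_t\alpha_t.$$

For small $\delta>0$, it follows that $q'_{\mathcal R}>\alpha/2+36g'$ throughout $\mathcal R$. Under $\nu'$, the tuple $z_0$ occurs with positive probability. This contradicts (6) for $\nu'$, so $\bigcap_i\mathcal R_i$ is empty.

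**The true support is deepest.** If $k\notin\{0,s_1,\dots,s_m\}$, then every $\varepsilon_t=1$ and there is nothing to prove. Otherwise, condition on $(y,X_{S^*})$, and let $i$ be the index with $X_{S^*}\in\mathcal R_i\setminus\mathcal R_{i+1}$. By (B1) and (2), the conditional probability that any other index set has depth at least $i$ is

$$q_{\mathcal R_i}(X_{S^*})\le\alpha+36\,g(X_{S^*}).$$

For $k=0$, this proves the theorem. For $k\ge1$, take any $t$ with $s_t=k$. Then $\mathbb Eg(X_{S^*})\le\varepsilon_t/\alpha_t$ by (1), and $S^*$ is a candidate with probability at least $1-\varepsilon_t$. The total error is at most $\alpha+36\varepsilon_t/\alpha_t+\varepsilon_t\le\alpha+37\varepsilon_t/\alpha_t$. For $t$ with $s_t\ne k$, this bound is trivial. ∎

## Appendix D: Proof of Theorem 6.1

Let $M=\binom pk\ge24$ and $\sigma=24a/M\le1$. First take $w\sim\mathcal N(0,\sigma^2)$.

**The algorithm succeeds.** Let $|S|=k$ and $r=|S\setminus S^*|\ge1$. Given $(X_{S^*},w)$, the variable $u_S$ is Gaussian with variance $r/k$. Hence

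$$\mathbb P(|y-u_S|\le|w|)\le2\,\mathbb E|w|\sqrt{\frac k{2\pi r}}=\frac{2\sigma}\pi\sqrt{\frac kr}.$$

Using $1/r\le2/(r+1)$ and Vandermonde's identity,

$$\sum_{r\ge1}\binom kr\binom{p-k}r\frac kr\le\frac{2k}{k+1}\binom{p+1}k\le4M.$$

By the Cauchy–Schwarz inequality, the sum of $\sqrt{k/r}$ over all $S\ne S^*$ is at most $2M$. Thus $\varepsilon\le4\sigma M/\pi\le31a$.

**The estimator fails.** Choose $S^*$ uniformly among the sets of size $k$. Since $y$ is a centered Gaussian with variance at most $2$, we have $\mathbb P(|y|>2)<0.16$. For $|y|\le2$, the density of $y$ given $(X,S^*)$ is at most $e^2/\sigma$ times the standard normal density. Therefore

$$\mathbb P(\widehat S=S^*)\le0.16+\frac{e^2}{\sigma M}\sum_{|S|=k}\mathbb P_0(\widehat S=S)\le0.16+\frac{e^2}{24}<\frac12.$$

Some fixed $S^*$ thus gives error at least $1/2$. This proves the theorem when $\varepsilon_0\ge31a$.

If $\varepsilon_0<31a$, multiply $w$ by an independent Bernoulli variable with mean $\tau=\varepsilon_0/(31a)$. When the noise is zero, $\mathsf{Alg}$ is almost surely correct. So $\varepsilon\le31a\tau=\varepsilon_0$, while the error of $\widehat S$ is at least $\tau/2=\varepsilon_0/(62a)$. ∎

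## References

[1] D. Vats and R. G. Baraniuk. Path thresholding: Asymptotically tuning-free high-dimensional sparse regression. *AISTATS*, 2014. arXiv:1402.5584.

[2] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.

[3] J. A. Tropp and A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

[4] S. Kallummil and S. Kalyani. Generalized residual ratio thresholding. arXiv:1912.08637.

[5] M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inf. Theory*, 2020.

[6] M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] Y. Hochberg. A sharper Bonferroni procedure for multiple tests of significance. *Biometrika*, 1988.

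[9] Y. Wu, D. D. Boos and L. A. Stefanski. Controlling variable selection by the addition of pseudovariables. *J. Amer. Statist. Assoc.*, 2007.

[10] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.

[11] J. Machkour, M. Muma and D. P. Palomar. The terminating-random experiments selector: Fast high-dimensional variable selection with false discovery rate control. arXiv:2110.06048.

[12] V. A. Huynh-Thu, Y. Saeys, L. Wehenkel and P. Geurts. Statistical interpretation of machine learning-based feature importance scores for biomarker discovery. *Bioinformatics*, 2012.

[13] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 2010.

[14] W. Sun, J. Wang and Y. Fang. Consistent selection of tuning parameters via variable selection stability. *J. Mach. Learn. Res.*, 2013.

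[15] D. de Caen. Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria*, 1983.

[16] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
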